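# Weighted Estimands in Discrete Causal Diagrams: Existence and Maximal Internal Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the average treatment effect (ATE) is not identified, researchers often settle for the average effect in a subpopulation. We determine when a causal diagram makes this possible and how large the subpopulation can be. We allow any acyclic diagram with hidden confounders and mediators. We assume a binary treatment, finitely valued variables, and a strictly positive observed distribution, and we consider subpopulations selected on covariates. First, we give a polynomial-time criterion that is necessary and sufficient for some function of the observed distribution always to equal a subpopulation's average effect. The criterion is strictly weaker than the do-calculus criterion for the ATE, and it holds exactly when homogeneous effects are always identified. Second, we fix a distribution of treatment and covariates that can be generated by mechanisms bounded away from zero. We find all weighted averages of conditional effects that are identified whatever the mediators and outcome. The largest population share that any estimand can guarantee is the value of a linear program, and a weighted estimand attains it.

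## 1 Introduction

Much of applied work estimates weighted averages of heterogeneous treatment effects. Let $D$ be a binary treatment, $X$ a vector of covariates, and $\tau_0(X)=\mathbb E[Y(1)-Y(0)\mid X]$ the conditional average treatment effect (CATE). A weighted estimand has the form
$$\mu(a,\tau_0)=\mathbb E[a(X)\tau_0(X)],\qquad \mathbb E[a(X)]=1 .$$
Poirier and Słoczyński (2024) show that such an estimand is the average effect in a subpopulation, for every $\tau_0$, exactly when $a\ge0$. They also show that the largest such subpopulation has size $1/\max a$, which they call the measure of internal validity (MIV).

Their analysis starts from a given estimand. A researcher who obtains a low MIV will want to know whether the estimand or the identifying assumptions are to blame. In this paper we start from the assumptions, stated as a causal diagram, and ask two questions. Is there *any* estimand that always equals the average effect in a subpopulation? If so, what is the largest share of the population that any estimand can represent?

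One might expect the answer to be all or nothing. The do-calculus settles whether the ATE is identified, and if the ATE is not identified then neither is the CATE function. We show, however, that a positively weighted average of CATEs can still be identified in this case.

We work with finitely valued variables and strictly positive observed distributions, and obtain three results.

1. **Existence (Theorem 3.1).** An estimand with a subpopulation interpretation exists if and only if a certain set of vertices, the *core*, passes a graphical test. If it passes, we construct positive weights that work. If it fails, there are two observationally equivalent models with different *homogeneous* effects. This rules out nonlinear estimands, and it also rules out subpopulations selected on the hidden confounders.

2. **All identified weights (Theorem 4.1).** Fix a distribution of $(X,D)$ that is *interior*, meaning that it can be generated by mechanisms bounded away from zero. From the distribution of $X$ we compute a linear space $\mathcal H$. A weighted estimand is identified, whatever the mediators and outcome, if and only if its weights are orthogonal to $\mathcal H$.

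3. **Maximal size (Theorem 4.2).** For an interior distribution, and subpopulations selected on $X$, the largest share that any estimand can guarantee is
$$\max\{\mathbb E[w]:0\le w\le1,\ w\perp\mathcal H\}=\min_{h\in\mathcal H}\mathbb E[(1-h)_+].$$

### Implications for Empirical Practice

When no set of controls removes confounding, reweighting the covariates may still do so. Theorem 3.1 says when to look for such weights, and Theorem 4.2 gives the weights that discard the fewest units. Neither calculation uses outcome data. The value of the linear program is also a benchmark against which a reported MIV can be judged.

### Literature Review

We take regular subpopulations and the MIV from Poirier and Słoczyński (2024). The case for nonnegative weights is made by Imbens and Angrist (1994) and Blandhol et al. (2026). Navjeevan, Pinto, and Santos (2023) and Goff (2024) characterize identified parameters in instrumental variables models with restricted response types.

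For causal diagrams, Tian and Pearl (2002), Huang and Valtorta (2006), and Shpitser and Pearl (2006a,b) give complete algorithms for identifying interventional distributions and their conditionals. Kivva et al. (2022) stress the role of positivity. These results concern a prescribed target, whereas we search over targets. Abouei et al. (2024) study a given subpopulation from which the data were sampled, which is a different problem.

Our weights use the operation behind the constraints of Robins (1986) and Verma and Pearl (1990), developed by Shpitser and Pearl (2008) and Richardson et al. (2023). Thams et al. (2023) implement it by resampling. We do not claim this operation as new. Our contribution is to show exactly when it yields a subpopulation effect, and that nothing else does better.

The closest technical work is Evans (2018, 2021). The first paper finds the equality constraints of a hidden-variable model by perturbing its mechanisms, and our Lemma A.2 is an exact form of that idea. The second makes two variables perfectly dependent using parities along spanning trees, a device also found in Shpitser and Pearl (2006a) and used again here. Without mediators, our criterion says that $D$ lies in no $Y$-rooted C-tree. Such trees also govern direct effects (Shpitser and Pearl, 2006a) and global identification of linear models (Drton, Foygel, and Sullivant, 2011).

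### Plan of the Paper and Notation

Section 2 gives an example. Section 3 treats existence and Section 4 treats size. Section 5 applies the results and Section 6 concludes. Proofs are in the Appendix.

We write $\mathrm{pa}(A)$ for the parents of a vertex set $A$. A *sink* of $A$ is a vertex of $A$ with no child in $A$. A set is *connected* if it is connected by bidirected edges within the set. The *districts* of $A$ are its maximal connected subsets. A *sign* is a variable with values in $\{-1,1\}$.

## 2 Motivating Example

Let $D$ be job training and $Y$ earnings. Let $X_1$ be an earlier test score, and let $X_2$ be a school placement drawn by a lottery whose odds depend on the score. One hidden factor affects training and the score, and another affects the score and earnings:
$$D\to Y,\qquad D\leftrightarrow X_1\leftrightarrow Y,\qquad X_1\to X_2\to Y. \tag{2.1}$$

No choice of controls works. Without controls, the path $D\leftrightarrow X_1\to X_2\to Y$ is open. Controlling for either covariate opens $D\leftrightarrow X_1\leftrightarrow Y$. In fact the diagram does not identify the ATE.

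Now keep each unit with probability
$$w(x)=\frac{\min_{x_1'}P(x_2\mid x_1')}{P(x_2\mid x_1)} .$$
Among the retained units, $D$, $X_1$, and the hidden factors have their original joint distribution, and $X_2$ is independent of all of them. Treatment is therefore independent of the potential outcomes in this subpopulation, and a difference in means recovers its average effect. Its size is
$$\mathbb E[w(X)]=\sum_{x_2}\min_{x_1}P(x_2\mid x_1). \tag{2.2}$$
For a binary placement whose probability ranges from $0.3$ to $0.6$, this is 70% of the population. We show in Section 5 that no estimand can guarantee more.

## 3 Causal Representation in a Diagram

### 3.1 Preliminaries

A *diagram* has a finite vertex set $V$, acyclic directed edges, and bidirected edges. The outcome $Y$ is a descendant of $D$. Let $R$ be the set of proper descendants of $D$, and let $X=V\setminus(R\cup\{D\})$ be the covariates.

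We suppose that every vertex of $R\setminus\{Y\}$ is an ancestor of $Y$, so that $R$ consists of $Y$ and the mediators, and $Y$ has no children. This loses nothing. Other descendants can be ignored in our positive results and made independent noise in our counterexamples.

**Assumption 3.1 (Causal Model).**

1. Each variable takes finitely many values, and at least two. The treatment lies in $\{0,1\}$ and $Y$ is real.
2. Each bidirected edge $e$ carries a hidden variable $U_e$. Each observed variable is a function of its parents, the hidden variables on its edges, and a private noise. All hidden variables and noises are independent.
3. The observed distribution $P$ is strictly positive.

A *model* is any structure satisfying Assumption 3.1. The sets of values are part of the model and are not fixed in advance. A model is *homogeneous* if $\mathbb E[Y(1)-Y(0)\mid X,D,U]$ is almost surely constant.

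An *estimand* is an arbitrary real function $\beta(P)$. A *regular subpopulation* is one whose membership is independent of the potential outcomes given $X$. It is described by inclusion probabilities $w(X)\in[0,1]$ with $\mathbb E[w]>0$, and its average effect is $\mathbb E[w\tau_0]/\mathbb E[w]$. We say that $w$ *represents* $\beta$ in a model if this average equals $\beta(P)$.

Let $K_i$ be the probability of $v_i$ given the parents and hidden variables of vertex $i$. For $A\subseteq V$ put
$$Q[A](v)=\mathbb E_U\Big[\prod_{i\in A}K_i\Big].$$
This function depends only on the coordinates in $A\cup\mathrm{pa}(A)$, and $Q[A]\ge Q[V]=P>0$. Moreover, $Q[X]$ is the distribution of $X$, and $Q[X\cup R](x,d,r)$ is the distribution of $(X,R)$ when $D$ is set to $d$. We use two rules of Tian and Pearl (2002).

- **(Q1)** If $i$ is a sink of $A$, then $\sum_{v_i}Q[A]=Q[A\setminus\{i\}]$.
- **(Q2)** If $A$ is the disjoint union of $A_1$ and $A_2$, with no bidirected edge between them, then $Q[A]=Q[A_1]Q[A_2]$, and $Q[A]$ determines both factors.

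For the last claim, order $A$ topologically. Then $Q[A_1]=\prod_{i\in A_1}Q[A_{\le i}]/Q[A_{<i}]$, and (Q1) computes the right side.

### 3.2 The Core of a Diagram

For $B\subseteq A$, the *closure* $\langle B\rangle_A$ is the largest set $F$ with $B\subseteq F\subseteq A$ in which every vertex has both a directed path and a bidirected path to $B$ within $F$. Paths of length zero count.

The closure is found by *pruning* $A$. We repeatedly delete either a sink outside $B$, or all vertices with no bidirected path to $B$ in the current set. No deletion touches $\langle B\rangle_A$, and when none is possible the remaining set has the defining property.

**Definition 3.1.** The *core* is $C=\langle R\rangle_{V\setminus\{D\}}$. A set $A\subseteq V\setminus\{D\}$ is *clear* if $D\notin\langle S\rangle_V$ for every district $S$ of $A$.

Whether the core is clear can thus be checked in polynomial time.

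We also need the intermediate stages of the pruning that produces $C$. For $A\subseteq X$, let $\mathrm{lk}(A)$ be the set of vertices of $A$ with a bidirected path to $R$ within $A\cup R$. Start from $T_0=\mathrm{lk}(X)$. A *step* from $T$ picks a covariate $i\in T$ that is a sink of $T\cup R$, and produces
$$T'=\mathrm{lk}(T\setminus\{i\}),\qquad N=T\setminus(T'\cup\{i\}). \tag{3.1}$$
Let $\mathscr T$ be the family of sets reached from $T_0$ in zero or more steps. By (Q1) and (Q2), the distribution of $X$ determines $Q[X\setminus T_0]$, every $Q[T]$ with $T\in\mathscr T$, and every $Q[N]$ in (3.1).

### 3.3 Existence of a Causal Representation

**Theorem 3.1.** For any diagram, over the models satisfying Assumption 3.1, the following are equivalent.

- (a) The core is clear.
- (b) There are strictly positive weights $a$, determined by the distribution of $X$, such that $\mu(a,\tau_0)$ is a function of $P$.
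- (c) Some estimand is represented by a regular subpopulation in every model. The subpopulation may depend on the model.
- (d) Any two homogeneous models with the same $P$ have the same effect.

If (a) fails, there are two homogeneous models with the same $P$, one with zero effect and one with a positive effect. In them $Y$ is binary and no variable takes more than eight values.

The weights in (b) are explicit. Take steps $T_0,T_1,\dots,T_k$ until no further step is possible. Let $L$ be the set of sinks picked, let $N_1,\dots,N_k$ be the sets $N$ in (3.1), and put $N_0=X\setminus T_0$. Then we may take $a=w/\mathbb E[w]$, where
$$q(x)=\prod_{j=0}^kQ[N_j](x),\qquad w(x)=\frac{\min_{x_L'}q(x_L',x_{X\setminus L})}{q(x)}. \tag{3.2}$$

**Remark 3.1 (Homogeneity).** The equivalence of (b) and (d) says that if a diagram always identifies a homogeneous effect, then it can do so by a formula that remains a positively weighted average under arbitrary heterogeneity.

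**Remark 3.2 (Latent Subpopulations).** In a homogeneous model, all subpopulations selected on $(X,D,U)$ have the same average effect. Allowing such subpopulations in (c) therefore does not change the criterion.

## 4 Quantifying the Internal Validity of a Design

A *design* $\pi$ is a distribution of $(X,D)$ generated by some model. Let $\mathcal M(\pi)$ be the set of all models with this design. Their mediators and outcomes are restricted only by Assumption 3.1.

**Definition 4.1 (Internal Validity of a Design).** With $\sup\emptyset=0$, let
$$\mathrm{MIV}^*(\pi)=\sup_\beta\ \inf_{M\in\mathcal M(\pi)}\ \sup\{\mathbb E[w]: w\text{ represents }\beta\text{ in }M\}.$$

The inner supremum is the MIV given $\tau_0$ of Poirier and Słoczyński (2024), the more generous of their two measures. The subpopulation may be chosen with full knowledge of the treatment effects.

A design is *interior* if it can be generated by kernels $K_i$, $i\in X\cup\{D\}$, that are bounded away from zero. Every design is a limit of interior designs, since each kernel can be mixed with a little uniform noise.

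### 4.1 Identified Weighted Estimands

**Definition 4.2.** An array $(\rho_T)_{T\in\mathscr T}$ of real functions of $x$ is *consistent* if:

- (H1) $\rho_T$ depends only on the covariates in $T\cup\mathrm{pa}(T\cup R)$;
- (H2) $\sum_{x_i}\rho_T=Q[N]\,\rho_{T'}$ for every step (3.1);
- (H3) $\rho_T=0$ whenever $T\cup R$ is clear.

Let $\mathcal H$ be the space of functions $\rho_{T_0}/Q[T_0]$ obtained from consistent arrays.

These are finitely many linear equations, with coefficients determined by the distribution of $X$. The next theorem shows that they describe the changes in the CATE function that the data can fail to detect.

**Theorem 4.1.** Suppose Assumption 3.1 holds, and let $\pi$ be a design.

1. If two models in $\mathcal M(\pi)$ have the same $P$, their CATE functions differ by an element of $\mathcal H$.
2. Suppose $\pi$ is interior. For every $h\in\mathcal H$ there are $\varepsilon>0$ and two models in $\mathcal M(\pi)$, with binary $Y$ and the same $P$, whose CATE functions are $0$ and $\varepsilon h$.

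Hence, for interior $\pi$, the quantity $\mathbb E[a\tau_0]$ is a function of $P$ on $\mathcal M(\pi)$ if and only if $\mathbb E[ah]=0$ for all $h\in\mathcal H$.

Part 2 is the harder part. The design is prescribed, the function $h$ is prescribed, and the two observed distributions must agree exactly. The proof introduces a small causal effect and cancels its observable consequences by adding confounding that runs through $D$. This confounding disappears when $D$ is set by intervention.

### 4.2 The Largest Subpopulation

**Theorem 4.2.** Suppose Assumption 3.1 holds. For any design $\pi$, let
$$\nu(\pi)=\max\{\mathbb E[w]:0\le w\le 1,\ \mathbb E[wh]=0\text{ for all }h\in\mathcal H\}. \tag{4.1}$$
Then $\nu(\pi)=\min_{h\in\mathcal H}\mathbb E[(1-h)_+]$ and $\mathrm{MIV}^*(\pi)\ge\nu(\pi)$. If $\pi$ is interior, then
$$\mathrm{MIV}^*(\pi)=\nu(\pi).$$
If $\nu(\pi)>0$ and $w$ solves (4.1), the weighted estimand with $a=w/\nu(\pi)$ is identified and has $1/\max a=\nu(\pi)$.

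For interior designs, then, nonlinear estimands cannot improve the guarantee, and neither can subpopulations tailored to $\tau_0$. The two measures of Poirier and Słoczyński can differ greatly for a given estimand, but their best guaranteed values coincide.

These results sort all diagrams into three classes. Let $A_Y$ consist of $Y$ and its ancestors in the diagram with $D$ removed. Note that $C\subseteq A_Y$.

**Proposition 4.1.** Under Assumption 3.1, exactly one of the following holds.

1. $A_Y$ is clear. The ATE is identified, and $\mathrm{MIV}^*(\pi)=1$ for every design.
2. $C$ is clear and $A_Y$ is not. Then $\mathrm{MIV}^*(\pi)>0$ for every design, and $\inf_\pi\mathrm{MIV}^*(\pi)=0$.
3. $C$ is not clear. Then $\mathrm{MIV}^*(\pi)=0$ for every interior design.

The first condition is the known do-calculus criterion. That theory does not distinguish the second class from the third.

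## 5 Applications to Common Designs

### 5.1 Controls

If no bidirected edge meets $D$, every set is clear and $\mathrm{MIV}^*=1$. A low MIV for a regression is then due entirely to the choice of estimand.

In diagram (2.1), $\mathscr T=\{\{X_1\},\emptyset\}$. The core $\{Y\}$ is clear, while $\{X_1,Y\}$ is not. Hence $\mathcal H$ consists of the functions $\rho(x_1,x_2)/P(x_1)$ with $\sum_{x_1}\rho=0$. A function $w$ is orthogonal to $\mathcal H$ exactly when $w(x)P(x_2\mid x_1)$ does not depend on $x_1$. The value of (4.1) is therefore (2.2), the Doeblin coefficient of the lottery. So the estimand of Section 2 is optimal for every interior design.

If we add the edge $X_1\to Y$, the core becomes $\{X_1,Y\}$ and no estimand has a causal representation.

### 5.2 Mediators

Consider a front-door diagram $D\to M\to Y$, $D\leftrightarrow Y$. Add covariates with $D\leftrightarrow X_1\leftrightarrow M$ and $X_1\to X_2\to Y$. The closure of the district $\{X_1,M\}$ contains $D$, so the ATE is not identified. The core $\{M,Y\}$ is clear, and $\mathcal H$ is the same as in Section 5.1. For interior designs the best share is again (2.2).

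### 5.3 Several Covariates

The linear program can do much better than (3.2). Take
$$D\to Y,\qquad D\leftrightarrow X_1\leftrightarrow X_2\leftrightarrow Y,\qquad X_1\to X_3\leftarrow X_2,\qquad X_3\to Y .$$
Here $\mathcal H$ consists of the functions $\rho/P(x_1,x_2)$ where $\rho$ sums to zero over $x_1$ and also over $x_2$. Thus $w\perp\mathcal H$ exactly when
$$w(x)P(x_3\mid x_1,x_2)=g_1(x_1,x_3)+g_2(x_2,x_3)$$
for some $g_1,g_2$.

Let the covariates be binary, with $X_1,X_2$ independent fair coins and $P(X_3=1\mid x_1,x_2)=\gamma+(1-2\gamma)(x_1+x_2)/2$, where $0<\gamma<1/2$. Formula (3.2) retains a share $2\gamma$ or $1/2+\gamma$, depending on the order of the steps. Yet $w\equiv1$ is feasible in (4.1). This design identifies the ATE, although the diagram alone does not.

### 5.4 Instrumental Variables

For $Z\to D\to Y$ with $D\leftrightarrow Y$, the core $\{Y\}$ is not clear. Hence $\mathrm{MIV}^*(\pi)=0$ for every interior design, however strong the first stage.

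This agrees with the familiar results. Identifying a homogeneous effect requires relevance, which the diagram does not guarantee. The theorem of Imbens and Angrist (1994) also requires monotonicity, and compliers are not a regular subpopulation of the whole population.

## 6 Conclusion

For discrete causal diagrams with a binary treatment and positive observed distributions, we have characterized when any estimand is the average effect in a subpopulation. For interior designs we have also found the largest covariate-defined subpopulation that can be guaranteed.

The size result is a worst case over mediators and outcomes, so a particular observed distribution may allow more. For designs that are not interior we prove only the lower bound. Restrictions that a diagram cannot express, such as monotonicity and parallel trends, are outside our analysis.

## Appendix: Proofs

### A.1 Three Lemmas

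**Lemma A.1.**

1. A subset of a clear set is clear.
2. Every $T\in\mathscr T$ contains $C\setminus R$, and every maximal sequence of steps ends at $C\setminus R$.
3. If $T\in\mathscr T$ and $T\cup R$ is clear, then $P$ determines $Q[T\cup R]$.

*Proof.* (1) Each district $S$ of the subset lies in a district $S'$ of the larger set. The set $\langle S\rangle_V\cup S'$ has the defining property for $S'$, so $\langle S\rangle_V\subseteq\langle S'\rangle_V$.

(2) The passage from $X$ to $T_0$ and all steps are pruning moves for $\langle R\rangle_{V\setminus\{D\}}$. When no step is possible, no pruning move is possible.

(3) Every vertex of $T$ has a bidirected path to $R$ within $T\cup R$. The moves leading to $T$ are therefore also pruning moves for $B=T\cup R$, and so $\langle T\cup R\rangle_{V\setminus\{D\}}=T\cup R$.

Let $S$ be a district of $T\cup R$. Since $D\notin\langle S\rangle_V$, we have $\langle S\rangle_V\subseteq\langle T\cup R\rangle_{V\setminus\{D\}}=T\cup R$. As $\langle S\rangle_V$ is connected, it equals $S$. Thus $V$ can be pruned down to $S$, and (Q1) and (Q2) compute $Q[S]$ from $P$ along the way. Multiplying over districts gives $Q[T\cup R]$. ∎

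For a connected set $F$, let $\Psi_F$ be the space of functions of the coordinates in $F\cup\mathrm{pa}(F)$ that sum to zero over $v_i$ for each sink $i$ of $F$. A *local factor at $i$* is a function of $(v_i,v_{\mathrm{pa}(i)})$ that sums to zero over $v_i$.

A product of local factors, one at each vertex of $F$, lies in $\Psi_F$, because a sink's coordinate occurs only in its own factor. Such products span $\Psi_F$. Indeed, $\Psi_F$ is spanned by products $\prod_l\psi_l(v_l)$ whose factors at sinks sum to zero. Fix nowhere vanishing functions $c_l(v_l)$ that sum to zero, and regroup such a product as follows.

> **(R)** A sink keeps $\psi_l$. Any other vertex $l$ of the set keeps $c_l$ and passes $\psi_l/c_l$ to one child in the set. A parent $l$ outside the set passes $\psi_l$ to one child in the set.

Each vertex of the set then holds a local factor.

**Lemma A.2.** Take a model whose kernels are bounded away from zero. Let $F_1,\dots,F_J$ be connected sets with a common vertex, and let $\psi_j\in\Psi_{F_j}$. For every small $\varepsilon>0$ there is a model, with kernels bounded away from zero, such that
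$$Q'[A]=Q[A]+\varepsilon\sum_{j:\,F_j\subseteq A}\psi_j\,Q[A\setminus F_j]\qquad\text{for all }A\subseteq V. \tag{A.1}$$

*Proof.* By repeating sets, we may assume that $\psi_j=\prod_{i\in F_j}t_{ij}$ with local factors $t_{ij}$. Choose a bidirected spanning tree of each $F_j$. For each edge $e$ of tree $j$, adjoin an independent fair sign $\sigma_{ej}$ to $U_e$. Put
$$K_i'=K_i+\sum_{j:\,i\in F_j}\varepsilon^{1/|F_j|}\,t_{ij}\prod_{e\in\text{tree }j,\ e\ni i}\sigma_{ej}. \tag{A.2}$$
For small $\varepsilon$ these are kernels bounded away from zero.

Expand $\prod_{i\in A}K_i'$. In a given term, consider the vertices that contribute their $j$th summand. If they form a nonempty proper subset of $F_j$, some $\sigma_{ej}$ occurs exactly once, and the term has mean zero. If they form all of $F_j$, the signs of tree $j$ cancel. Because the sets share a vertex, this can happen for at most one $j$. This gives (A.1). ∎

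**Lemma A.3.** In any model, let $S$ be connected and $\psi\in\Psi_S$. There are finitely many connected sets $F_j\supseteq\langle S\rangle_V$ and functions $\psi_j\in\Psi_{F_j}$ such that
$$\psi\,Q[V\setminus S]=\sum_j\psi_j\,Q[V\setminus F_j].$$

*Proof.* Write $U_F$ for the hidden variables on edges that meet $F$. We prove the following claim by downward induction on $|F|$. *If $F$ is connected and $g$ is a bounded $\Psi_F$-valued function of $U_F$, then $\mathbb E[g\prod_{i\notin F}K_i]$ is a finite sum of terms $\psi'Q[V\setminus F']$, with $F'\supseteq F$ connected and $\psi'\in\Psi_{F'}$.*

Obtain $\tilde U$ from $U$ by replacing $U_F$ with an independent copy. For $i\notin F$ let $\delta_i=K_i(\tilde U)-K_i(U)$. This is a local factor at $i$, and it vanishes unless a bidirected edge joins $i$ to $F$. Since $\tilde U$ has the law of $U$,
$$\mathbb E\Big[g\prod_{i\notin F}K_i\Big]=\sum_I\mathbb E\Big[g_I\prod_{i\notin F\cup I}K_i(U)\Big],\qquad g_I=\mathbb E\Big[g(\tilde U)\prod_{i\in I}\delta_i\ \Big|\ U\Big],$$
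where $I$ ranges over sets of bidirected neighbors of $F$ outside $F$.

For $I=\emptyset$, the function $g_I=\mathbb E[g]\in\Psi_F$ is not random, and the term equals $\mathbb E[g]\,Q[V\setminus F]$. This also covers the base case, in which $F$ has no neighbors.

For $I\ne\emptyset$, the set $F\cup I$ is connected and $g_I$ depends only on $U_{F\cup I}$. The coordinate of a sink of $F\cup I$ occurs in just one of the factors $g,\delta_i$, and that factor sums to zero over it. So $g_I$ takes values in $\Psi_{F\cup I}$, and the induction hypothesis applies. This proves the claim.

Apply it to $F=\langle S\rangle_V$ and $g=\psi\prod_{i\in F\setminus S}K_i$. Every sink of $F$ is a sink of $S$, and its coordinate occurs only in $\psi$. So $g$ takes values in $\Psi_F$, as required. ∎

### A.2 Proof of Theorem 3.1

For $T\subseteq X$ define
$$\Delta_T(x)=\sum_r y\,\big\{Q[T\cup R](x,1,r)-Q[T\cup R](x,0,r)\big\},$$
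where $y$ is the outcome coordinate of $r$. By (Q1) and (Q2),
$$P(x)\tau_0(x)=\Delta_X=Q[X\setminus T_0]\,\Delta_{T_0},\qquad \sum_{x_i}\Delta_T=Q[N]\,\Delta_{T'}\ \text{ for each step (3.1)}. \tag{A.3}$$

**(a) ⇒ (b).** Use the notation of (3.2). The sink picked at step $j$ is neither a member nor a parent of $N_j,\dots,N_k$. Its coordinate therefore does not occur in $Q[N_j],\dots,Q[N_k]$. Summing over the sinks in the order picked and using (A.3), we get
$$\sum_{x_L}\frac{P(x)\tau_0(x)}{q(x)}=\Delta_{T_k}.$$
Hence $\mathbb E[w\tau_0]=\sum_{x_{X\setminus L}}(\min_{x_L}q)\,\Delta_{T_k}$. By Lemma A.1, $T_k\cup R=C$ and $P$ determines $\Delta_{T_k}$. Also $0<w\le1$.

**(b) ⇒ (c).** The subpopulation $a/\max a$ represents $\mu(a,\tau_0)$.

**(c) ⇒ (d).** In a homogeneous model $\tau_0$ is constant, so this constant equals $\beta(P)$.

**(d) ⇒ (a).** Suppose $S$ is a district of $C$ and $D\in F=\langle S\rangle_V$. We construct models $M$ and $M'$ in which each vertex carries at most three signs. Vertices outside $F\cup C$ are independent coins.

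*Step 1: A first layer with an effect.* Choose a directed path $D=i_0\to i_1\to\dots\to i_k\to i_{k+1}$ in $F$ whose only vertex in $S$ is $i_{k+1}$. All its vertices after $D$ lie in $R$. Let $m_0=2D-1$. Give $i_l$ a sign $m_l$ for $1\le l\le k$, and give each $i\in F\setminus\{D\}$ a sign $s_i$. In both models these signs will have density
$$f(m)\Big(1+\delta\,m_k\prod_{i\in S}s_i\Big),\qquad f(m)=\prod_{l=1}^k\big(1+\tfrac12m_{l-1}m_l\big), \tag{A.4}$$
relative to the uniform distribution, for a small $\delta\in(0,1)$.

In $M'$, let $D$ be a fair coin, and let $m_l=m_{l-1}\xi_l$ with private signs $\xi_l$ of mean $1/2$. For $i\notin S$, let $s_i$ be a private fair sign. Put fair hidden signs on the edges of a spanning tree of $S$. For $i\in S$, let $s_i$ be the product of the tree signs at $i$. At $i_{k+1}$, multiply further by $m_k\xi$, where $\xi$ is a private sign of mean $\delta$.

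Given $m$ and $\xi$, the vector $(s_i)_{i\in S}$ is uniform subject to having product $m_k\xi$. This gives (A.4). When $D$ is set to $d$,
$$\prod_{i\in S}s_i=(2d-1)\,\xi_1\cdots\xi_k\,\xi. \tag{A.5}$$

*Step 2: The same first layer with no effect.* The function $m_kf(m)$ is odd, so
$$m_kf(m)=\sum_Jc_J\prod_{l\in J}m_l,$$
where $J$ ranges over nonempty subsets of $\{0,\dots,k\}$. For each $i\in F\setminus(S\cup\{D\})$ choose a child $o(i)\in F$. Define
$$b_i=s_i\prod_{l:\,o(l)=i}s_l\quad(i\in F\setminus\{D\}),\qquad b_D=m_0\prod_{l:\,o(l)=D}s_l.$$
Then $\prod_{i\in F}b_i=m_0\prod_{i\in S}s_i$.

For each $J$ define local factors by $t_{D,J}=c_Jb_D$, by
$$t_{i_l,J}=b_{i_l}\,m_l\,m_{l-1}^{\mathbb 1\{l-1\notin J\}}\qquad(1\le l\le\max J),$$
and by $t_{i,J}=b_i$ at all other vertices of $F$. Their product is $c_J\prod_{l\in J}m_l\prod_{i\in S}s_i$.

Start from the model in which $m$ is the chain of Step 1 and all $s_i$ are private fair signs. Let $M$ be its perturbation (A.2) by these factors, with every $F_j$ equal to $F$. By (A.1), $M$ has density (A.4), with $\delta$ a positive multiple of $\varepsilon$. Use this $\delta$ in Step 1.

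Now condition on $(X,U)$ in $M$, set $D$ to $d$, and consider the product of the kernels of $F\cap R$. If $k\ge1$, the sign $m_k$ occurs only in the kernel of $i_k$. Summing over it removes every term of that kernel that involves $m_{k-1}$. After this, $m_{k-1}$ occurs only in its own kernel. Continuing down to $m_1$ leaves an expression free of $m_0$. If $k=0$, the product is free of $m_0$ from the start. So in $M$ the conditional law of the signs $s_i$ does not depend on $d$.

*Step 3: Carrying the product to $Y$.* We add the same second layer to both models. For each $i\in C\setminus\{Y\}$ choose a child $o'(i)\in C$. For each covariate $i\in C$, choose a bidirected edge $e(i)$ to a vertex of $C$ that is nearer to $R$ in bidirected distance within $C$. Put a new fair hidden sign on $e(i)$. Both choices are possible by the definition of the core.

Let $\theta_i$ be the product of the new hidden signs at $i$. For $i\in R$, multiply $\theta_i$ also by a private sign $\xi_i'$ of mean $1/2$. Give each $i\in C$ the sign
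$$z_i=\theta_i\,s_i^{\mathbb 1\{i\in S\}}\prod_{l:\,o'(l)=i}z_l. \tag{A.6}$$
Every chain of chosen children ends at $Y$, and each new hidden sign occurs at two vertices of $C$. Hence
$$z_Y=\prod_{i\in S}s_i\prod_{i\in R}\xi_i'. \tag{A.7}$$

The vector $\theta$ has full support. To obtain any value, choose the signs on the edges $e(i)$ in order of decreasing distance from $R$, and then choose the $\xi_i'$. So $z$ has full support given the first layer. The two models therefore have the same strictly positive joint law of all signs.

Since $Y$ has no children, we may let it report only $(1+z_Y)/2$. The private noises of $R$ are independent of $(X,D,U)$. By Step 2 and (A.7), $M$ is homogeneous with effect $0$. By (A.5) and (A.7), $M'$ is homogeneous with effect $\delta\,2^{-k-|R|}>0$. ∎

### A.3 Proof of Theorem 4.1

**Part 1.** Let $\rho_T$ be the difference between the functions $\Delta_T$ of the two models. Condition (H1) is immediate, (H2) follows from (A.3), and (H3) follows from Lemma A.1. Since $P(x)=Q[X\setminus T_0]Q[T_0]$, the CATE functions differ by $\rho_{T_0}/Q[T_0]$.

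**Part 2.** Fix kernels for $X\cup\{D\}$ that are bounded away from zero and generate $\pi$. They define $Q[A]$ for all $A\subseteq X$.

*Step 1: A spanning set for $\mathcal H$.* Call $(T,\psi)$ *elementary* if $T\in\mathscr T$, the set $T\cup R$ is not clear, $\psi$ satisfies (H1) for $T$, and $\psi$ sums to zero over each covariate that is a sink of $T\cup R$. We claim that the array
$$\rho_B=\mathbb 1\{T\subseteq B\}\,\psi\,Q[B\setminus T],\qquad B\in\mathscr T, \tag{A.8}$$
is then consistent. Condition (H1) is immediate, and (H3) follows from Lemma A.1(1). For (H2), take a step from $B$ to $B'$ with sink $i$ and remainder $N$.

- If $T\not\subseteq B$, both sides vanish.
- If $T\subseteq B$ and $i\in T$, then $Q[B\setminus T]$ is free of $x_i$ and $\sum_{x_i}\psi=0$. Also $T\not\subseteq B'$. Both sides vanish.
- If $T\subseteq B$ and $i\notin T$, then $\psi$ is free of $x_i$ and $T\subseteq B'$. By (Q1) and (Q2), $\sum_{x_i}Q[B\setminus T]=Q[N]\,Q[B'\setminus T]$.

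This proves the claim.

Now take any nonzero consistent array, and a set $T$ of smallest size with $\rho_T\ne0$. By (H1)–(H3), the pair $(T,\rho_T)$ is elementary. Subtracting its array (A.8) removes $\rho_T$ and otherwise changes only entries at strict supersets of $T$. Finitely many subtractions leave zero. Therefore
$$P(x)h(x)=\sum_{j=1}^J\psi_j(x)\,Q[X\setminus T_j](x) \tag{A.9}$$
for elementary pairs $(T_j,\psi_j)$. By splitting terms, we may take each $\psi_j$ to be a product of one-variable functions whose factors at sinks sum to zero.

*Step 2: A base model.* For now, let every $i\in R$, including $Y$, carry signs $(m_i,s_{i1},\dots,s_{iJ})$. Put $m_D=2D-1$. Choose a parent $p(i)\in R\cup\{D\}$, and set
$$K_i^0=2^{-J-1}\big(1+\tfrac12m_im_{p(i)}\big).$$
Write $Q^0$ for the $Q$-functions of this model.

Apply the regrouping (R) to $\psi_j$ on the set $T_j\cup R$, letting each $i\in R$ keep $s_{ij}K_i^0$. This gives local factors $t_{ij}$ with
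$$\prod_{i\in T_j\cup R}t_{ij}=\psi_j\prod_{i\in R}s_{ij}K_i^0 .$$
For each district $S$ of $T_j\cup R$, let $\varphi_{jS}=\prod_{i\in S}t_{ij}\in\Psi_S$. Every such district meets $R$.

Choose a district $S_j$ with $D\in\langle S_j\rangle_V$. Let $i_j$ be a topologically first vertex of $S_j\cap R$. Then $p(i_j)\notin S_j$, so $\varphi_j^*=m_{p(i_j)}\varphi_{jS_j}$ also lies in $\Psi_{S_j}$.

*Step 3: Two equivalent models.* Apply Lemma A.2 once for each pair $(j,S)$ with $S\ne S_j$, using the single function $\varphi_{jS}$. Call the result $M$.

Starting from $M$, do the following for $j=1,\dots,J$. Use Lemma A.3 in the current model to write
$$\varphi_j^*\,Q[V\setminus S_j]=\sum_l\psi_l'\,Q[V\setminus F_l].$$
Then apply Lemma A.2 simultaneously to $(S_j,\varphi_j^*)$ and all the pairs $(F_l,-\psi_l')$. This is allowed because all these sets contain $S_j$. Call the final model $M'$.

Equation (A.1) has three consequences.

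- $M$ and $M'$ have the same $Q[V]$.
- Every perturbed set meets $R$, so both models have design $\pi$.
- Every $F_l$ contains $D$, so the pairs $(F_l,-\psi_l')$ do not affect $Q[A]$ for any $A\subseteq X\cup R$.

*Step 4: Their effects.* Iterate (A.1). In either model, $Q[X\cup R]$ is a sum over families of perturbations $(j,S)$ with pairwise disjoint sets $S$. Each term is a positive constant, times the functions of the family, times $Q^0$ of the remaining vertices. Here the function of $(j,S_j)$ is $\varphi_j^*$, and it is available only in $M'$.

A term depends on the signs $s$ only through the monomial $\prod_{(j,S)}\prod_{i\in S\cap R}s_{ij}$. Fix $j$, multiply by $\prod_{i\in R}s_{ij}$, and sum over $r$. The only family that can survive is the one consisting of all pairs $(j,S)$ for this $j$.

In $M$ this family does not occur, so the sum is zero. In $M'$ it is a positive constant times
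$$\psi_j\,Q[X\setminus T_j]\sum_rm_{p(i_j)}\prod_{i\in R}K_i^0 .$$
Following the chosen parents back to $D$, the last sum is $2d-1$ times a power of $1/2$. Thus in $M'$, for some $\kappa_j>0$,
$$\sum_r\Big(\prod_{i\in R}s_{ij}\Big)Q[X\cup R](x,d,r)=\kappa_j(2d-1)\,\psi_j\,Q[X\setminus T_j]. \tag{A.10}$$

*Step 5: The outcome.* For each $i\in R\setminus\{Y\}$ choose a child $o(i)\in R$. In both models, give each $i\in R$ the further signs
$$z_{ij}=\xi_{ij}\,s_{ij}\prod_{l:\,o(l)=i}z_{lj},$$
where the $\xi_{ij}$ are independent private signs of mean $1/2$. Then $z_{Yj}=\prod_{i\in R}\xi_{ij}s_{ij}$.

Finally, let $Y$ report only a binary variable with success probability
$$\tfrac12+\varepsilon\,2^{|R|-1}\sum_jz_{Yj}/\kappa_j,$$
with $\varepsilon>0$ small enough that this lies in $(0,1)$. The two observed distributions remain equal and strictly positive. By Step 4, the CATE function is zero in $M$. By (A.9) and (A.10), it is $\varepsilon h$ in $M'$.

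The last statement of the theorem follows from Parts 1 and 2. ∎

### A.4 Proof of Theorem 4.2

The program (4.1) is feasible and bounded. By linear programming duality,
$$\nu(\pi)=\min_{h\in\mathcal H}\ \max_{0\le w\le1}\mathbb E[w(1-h)]=\min_{h\in\mathcal H}\mathbb E[(1-h)_+].$$

Suppose $\nu(\pi)>0$ and let $w$ be optimal. By Theorem 4.1(1), $\mathbb E[w\tau_0]/\mathbb E[w]$ is a function of $P$ on $\mathcal M(\pi)$, and $w$ represents it in every such model. Hence $\mathrm{MIV}^*(\pi)\ge\nu(\pi)$. Also $\max w=1$, since otherwise $w$ could be scaled up. So $1/\max a=\nu(\pi)$.

Now let $\pi$ be interior, and let $h$ attain the minimum. Take the two models of Theorem 4.1(2), with common distribution $P$, and let $\beta$ be any estimand. If $\beta(P)\ne0$, no subpopulation represents it in the first model. If $\beta(P)=0$, any $w$ that represents it in the second model has $\mathbb E[wh]=0$, and so
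$$\mathbb E[w]=\mathbb E[w(1-h)]\le\mathbb E[(1-h)_+]=\nu(\pi).\qquad∎$$

### A.5 Proof of Proposition 4.1

The cases are exclusive by Lemma A.1(1), and they are exhaustive.

*Case 1.* Let $S$ be a district of $A_Y$. Since $D\notin\langle S\rangle_V$, every vertex of $\langle S\rangle_V$ has a directed path to $Y$ that avoids $D$. So $\langle S\rangle_V\subseteq A_Y$, and by connectedness $\langle S\rangle_V=S$. As in Lemma A.1(3), $P$ determines $Q[A_Y]$. By (Q1) this is a margin of $Q[X\cup R]$, so it determines the ATE.

*Case 2.* Positivity follows from Theorem 3.1(b). For the infimum, take a district $S$ of $A_Y$ with $D\in\langle S\rangle_V$. Steps 1 and 2 of Section A.2 apply unchanged.

In Step 3, use (A.6) on $A_Y$ in place of $C$, with independent private signs $\theta_i$. Let $\theta_i$ have mean $1/2$ for $i\in R$. For covariates, let $\theta_i=-1$ with a small probability $\gamma>0$. The observed distributions are again equal and strictly positive.

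In $M$ we have $\tau_0=0$. For a covariate $i$, the sign $\theta_i$ is a function of $X$ by (A.6). In $M'$, therefore, $\tau_0=c\prod_{i\in A_Y\cap X}\theta_i$ for a constant $c>0$. This equals $-c$ with probability at most $|V|\gamma$, and $c$ otherwise.

An estimand that is represented in $M$ must equal zero. A subpopulation with zero average effect in $M'$ has size at most $2|V|\gamma$. Letting $\gamma\to0$ gives $\inf_\pi\mathrm{MIV}^*(\pi)=0$.

*Case 3.* By Lemma A.1, no set $T\cup R$ with $T\in\mathscr T$ is clear, so (H3) is vacuous. The array $\rho_T=Q[T]$ satisfies (H1), and it satisfies (H2) by (Q1) and (Q2). Hence $1\in\mathcal H$, and Theorem 4.2 gives $\mathrm{MIV}^*(\pi)=0$ for interior $\pi$. ∎
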